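\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}_{1}}
\newcommand{\Dp}{\mathcal{D}_{1}^{+}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fmin}{\mathcal{F}_{\min}}

\title{On the attractors of the undiluted maximum likelihood iteration, with a global convergence theorem for qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The \(R\rho R\) iteration of quantum tomography can lower the likelihood, run into cycles and stop at spurious fixed points. We prove that for a qubit it nevertheless converges to a maximum likelihood state from every full rank starting point, without any step size. This holds for all measurements and all data, unless the observed outcomes are just the two outcomes of a single basis measurement. The proof rests on a hidden monotone quantity, the hyperbolic length of the steps. In any finite dimension, if the observed outcomes are informationally complete, we show that no spurious fixed point and no two-cycle attracts a full rank starting point, while the solution attracts all nearby states. Finally, for the factorized iteration with \(r\geq 2\) columns and any measurement, the log-likelihood per sample of a linearly stable fixed point is within \(\ln\frac{r}{r-1}\) of the maximum. This bound is sharp.
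\end{abstract}

\section{Introduction}\label{sec:introduction}
Maximum likelihood states in quantum tomography are often computed with the \(R\rho R\) iteration of \cite{Hradil:04,Lvovsky:04}. It has no parameters and its iterates are always density matrices. Two ways in which it can fail have been described, both for a single qubit. \v{R}eh\'a\v{c}ek, Hradil, Knill and Lvovsky \cite{Rehacek:07} found a cycle of length two and introduced a diluted iteration with a step size. They suggested that dilution may be needed for low dimensional systems, and posed the problem of characterizing when the undiluted iteration overshoots. Oberender \cite{Oberender:25} constructed fixed points that are not solutions, even for six state tomography with exact data. He pointed out that the convergence proofs for the diluted iteration in \cite{Rehacek:07,Goncalves:14} overlook such points.

Other guarantees have been obtained by changing the algorithm. The update \(\exp(\ln\rho+\ln R)\) of \cite{Lin:21} has error at most \((\ln N)/k\) in dimension \(N\) for the average of \(k\) iterates. The update \(\rho^{1/2}R\rho^{1/2}\) studied in \cite{Murk:26} never lowers the likelihood, but it can approach a boundary state that is not optimal. We know of no global convergence theorem for the original iteration, even in the six state setting. The difficulty is that the likelihood is not monotone along the iterates, so the usual descent arguments do not apply.

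We settle the question for qubits. For full rank starting points, the measurement in the example of \cite{Rehacek:07} is, up to a change of basis, the only one for which convergence fails, and in all other cases we identify the limit (Theorem \ref{the:qubit}). For \(N\geq 3\) we do not prove global convergence. We do show that, for informationally complete outcomes, neither of the two failures above can attract a full rank starting point (Theorem \ref{the:twocycle}) and there is no overshooting near the solution (Theorem \ref{the:local}). For starting points of rank \(r\), we determine how far from optimal a linearly stable fixed point can be (Theorem \ref{the:rank}).

\subsection{Setting and notation}
Let \(\Herm(N)\) be the space of hermitian \(N\times N\) matrices and \(\D\) the set of density matrices. We write \(A\preceq B\) if \(B-A\) is positive semi-definite. Matrices carry the real inner product \(\langle A,B\rangle=\re\tr(A^{*}B)\) and the Frobenius norm \(\|\cdot\|\).

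We list only the outcomes that were observed, over all measurement settings. They are described by non-zero positive semi-definite matrices \(E_{1},\dots,E_{m}\), called effects, and by relative frequencies \(y_{j}>0\) with \(\sum_{j}y_{j}=1\). With \(p_{j}(\rho):=\tr(E_{j}\rho)\), the reconstruction problem is
\begin{align}\label{prob}
    \argmin_{\rho\in\D}\F(\rho),\qquad \F(\rho):=-\sum_{j=1}^{m}y_{j}\ln p_{j}(\rho).
\end{align}
We denote the minimal value by \(\Fmin\) and the set of density matrices on which \(\F\) is finite by \(\Dp\). Since the logarithm is strictly concave, all solutions have the same probabilities \(p_{j}\). We call the measurement \emph{complete} if \(I,E_{1},\dots,E_{m}\) span \(\Herm(N)\). In this case the solution is unique and we denote it by \(\rho^{\dagger}\).

\subsection{The undiluted iteration}
For \(\rho\in\Dp\) we define
\begin{align*}
    R(\rho):=\sum_{j=1}^{m}\frac{y_{j}}{p_{j}(\rho)}E_{j},\qquad Z(\rho):=\tr(R(\rho)\rho R(\rho)),\qquad g(\rho):=\|(R(\rho)-I)\rho^{1/2}\|.
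\end{align*}
We drop the argument when it is clear. From \(\tr(R\rho)=1\) we get \(Z=1+g^{2}\). The iteration is
\begin{align}\label{iter}
    \rho_{k+1}=f(\rho_{k}),\qquad f(\rho):=\frac{R(\rho)\rho R(\rho)}{Z(\rho)}.
\end{align}
We assume throughout that \(\sum_{j}E_{j}\) is invertible. This is no restriction, since \(\rho_{1}\) and all solutions are supported on the range of this sum, and \(\rho_{1}\) has full rank there if \(\rho_{0}\) has full rank. Then \(R\) is positive definite and \(f\) preserves the rank. The matrix \(R\) is unchanged if we rescale an effect, or merge proportional effects and add their frequencies. We may therefore assume that no two effects are proportional.

The next lemma collects elementary facts. Versions of its last part can be found in \cite{Glancy:12}, \cite[Lemma 1]{Lin:21} and \cite[Theorem 3.5]{Oberender:25}.

\begin{lemma}\label{lem:basic}
    Let \(\rho\in\Dp\).
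    \begin{enumerate}
        \item[(a)] \(\|f(\rho)-\rho\|\leq 2g(\rho)\).
        \item[(b)] \(\rho\) is a fixed point if and only if \(g(\rho)=0\), that is, \(R\rho=\rho\).
        \item[(c)] \(\F(\rho)-\Fmin\leq\ln\lambda_{\max}(R)\), and \(\rho\) solves (\ref{prob}) if and only if \(R\preceq I\). Every solution is a fixed point, and every fixed point of full rank is a solution.
    \end{enumerate}
\end{lemma}
\begin{proof}
    The matrices \(X=\rho^{1/2}\) and \(X'=RX/\sqrt{Z}\) have norm one, and \(\|X'-X\|^{2}=2-2Z^{-1/2}\leq g^{2}\). As \(f(\rho)=X'X'^{*}\), this gives (a) and one direction of (b). Conversely, if \(R\rho R=Z\rho\), then \(1=Z\tr(R^{-1}\rho)\geq Z/\tr(R\rho)=Z\), so \(g=0\).

    Jensen's inequality gives \(\F(\rho)-\F(\sigma)\leq\ln\tr(R\sigma)\) for all \(\sigma\in\Dp\). This proves the bound in (c) and shows that \(R\preceq I\) is sufficient. It is necessary because the derivative of \(\F\) at \(\rho\) in the direction \(\sigma-\rho\) is \(1-\tr(R\sigma)\). The last sentence follows from \(\tr((I-R)\rho)=0\) and (b).
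\end{proof}

\section{Examples for cycles and overshooting}\label{sec:examples}
We begin with a case in which the iteration can be solved explicitly. It contains the cycle from \cite{Rehacek:07}, and it will reappear as an equality case in the convergence proof.

\begin{lemma}\label{lem:two}
    Let \(N=m=2\) and \(E_{j}=e_{j}e_{j}^{*}\) with linearly independent unit vectors \(e_{1},e_{2}\), and let \(\rho_{0}\) have full rank. If \(e_{1}\perp e_{2}\), then \(\rho_{k+2}=\rho_{k}\) for all \(k\). Otherwise the iterates converge to a pure state.
\end{lemma}
\begin{proof}
    We choose the phases such that \(\gamma:=e_{1}^{*}e_{2}\geq 0\). Let \(B\) have columns \(e_{1},e_{2}\) and put \(P=B^{*}\rho B\). The diagonal entries of \(P\) are \(p_{1},p_{2}\), and \(R=BDB^{*}\) with \(D=\diag(y_{1}/p_{1},y_{2}/p_{2})\). Comparing entries shows that
    \begin{align*}
        DPD=\frac{1}{p_{1}p_{2}}Y\overline{P}Y^{T}\quad\text{with }Y=\begin{pmatrix}0&y_{1}\\y_{2}&0\end{pmatrix}.
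    \end{align*}
    Hence \(P_{k+1}\) is a positive multiple of \(A\overline{P_{k}}A^{T}\), where
    \begin{align*}
        A=B^{*}BY=\begin{pmatrix}\gamma y_{2}&y_{1}\\y_{2}&\gamma y_{1}\end{pmatrix}.
    \end{align*}
    For \(\gamma=0\) we have \(A^{2}=y_{1}y_{2}I\), which gives the first claim. For \(\gamma>0\) the Perron-Frobenius theorem gives \(\lambda^{-k}A^{k}\rightarrow uw^{T}\) with \(\lambda>0\) and positive vectors \(u,w\). Because \(w^{T}P_{0}w=w^{T}\overline{P_{0}}w>0\), the iterates converge to the multiple of \((B^{*})^{-1}uu^{T}B^{-1}\) with trace one.
\end{proof}

Completeness does not prevent overshooting. Consider six state tomography with equal weight on the three Pauli bases, with frequencies \((\frac34,\frac14)\) in the standard basis and \((\frac12,\frac12)\) in the other two. For \(\rho=\diag(1-t,t)\) and \(t\rightarrow 0\) we find
\begin{align*}
    R=\frac{2}{3}I+\diag\left(\frac{1}{4(1-t)},\frac{1}{12t}\right),\qquad f(\rho)_{1,1}=121t+O(t^{2}).
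\end{align*}
Therefore \(\F(f(\rho))-\F(\rho)=\frac16\ln\frac1t+O(1)\). A single step can increase \(\F\) by an arbitrarily large amount, and we need a different quantity to control the iteration.

\section{Global convergence for qubits}\label{sec:qubit}
\subsection{A monotone quantity}
Our starting point is an identity that holds in every dimension. It is a matrix Cauchy-Schwarz inequality with its remainder. An inequality of the same type is used in \cite{Lin:21} to show that \(\ln R(\rho)\) is convex in \(\rho\).

\begin{lemma}\label{lem:identity}
    For \(\rho,\sigma\in\Dp\) put \(R=R(\rho)\), \(S=R(\sigma)\), \(K=S^{-1}R\) and \(\ell_{j}=p_{j}(\sigma)/p_{j}(\rho)\). Then
    \begin{align}\label{eq:identity}
        \tr(R\sigma)-\tr(S^{-1}R\rho R)=\sum_{j=1}^{m}\frac{y_{j}}{p_{j}(\sigma)}\left\|E_{j}^{1/2}(K-\ell_{j}I)\rho^{1/2}\right\|^{2}.
    \end{align}
\end{lemma}
\begin{proof}
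    Expanding the squares turns the right-hand side into
    \begin{align*}
        \tr(SK\rho K^{*})-2\re\tr(RK\rho)+\sum_{j}y_{j}\ell_{j}.
    \end{align*}
    Both traces equal \(\tr(S^{-1}R\rho R)\), and the last sum is \(\tr(R\sigma)\).
\end{proof}

For the rest of this section let \(N=2\). For \(\rho\) of full rank we define
\begin{align*}
    V(\rho):=\frac{g(\rho)^{2}}{\det\rho\,\det R(\rho)}.
\end{align*}
This quantity has a geometric meaning. Through \(\hat\rho=\rho/\sqrt{\det\rho}\), the interior of the Bloch ball is a model of hyperbolic space, with distance given by \(2\cosh\operatorname{dist}(\rho,\sigma)=\tr(\hat\rho^{-1}\hat\sigma)\). In an eigenbasis of \(R\), with eigenvalues \(r_{1},r_{2}\), we have \(g^{2}=\rho_{1,1}\rho_{2,2}(r_{1}-r_{2})^{2}\) and
\begin{align*}
    2\cosh\operatorname{dist}(\rho,f(\rho))=\frac{\tr(\rho^{-1}R\rho R)}{\det R}=2+V(\rho).
\end{align*}
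The next lemma thus says that no step of the iteration is longer than the previous one.

\begin{lemma}\label{lem:monotone}
    Let \(N=2\) and let \(\rho\) have full rank. Then \(V(f(\rho))\leq V(\rho)\). If equality holds, then \(R(f(\rho))\) is a multiple of \(R(\rho)\), or the measurement consists of exactly two effects, both of rank one.
\end{lemma}
\begin{proof}
    Put \(d=\det R\). The Cayley-Hamilton theorem gives \(R^{2}=\tr(R)R-dI\). We multiply this by \(\rho\), \(R\rho\) and \(R^{-1}\rho\) and take traces. Using \(\tr\rho=\tr(R\rho)=1\) and \(Z=1+g^{2}\), we obtain \(\tr R=Z+d\) and then
    \begin{align}\label{eq:moments}
        \tr(R^{3}\rho)=Z^{2}+dg^{2},\qquad \tr(R^{-1}\rho)=1+\frac{g^{2}}{d}.
    \end{align}
    Now let \(\sigma=f(\rho)\) and \(S=R(\sigma)\), and note that
    \begin{align}\label{eq:det}
        \sqrt{\det\sigma}=\frac{d}{Z}\sqrt{\det\rho}.
    \end{align}
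    We apply the first formula in (\ref{eq:moments}) to \(\rho\) and the second one to \(\sigma\). The left-hand side of (\ref{eq:identity}) becomes
    \begin{align*}
        \frac{\tr(R^{3}\rho)}{Z}-Z\tr(S^{-1}\sigma)=\frac{d\,g(\rho)^{2}}{Z}-\frac{Z\,g(\sigma)^{2}}{\det S}=Z\det\sigma\,\bigl(V(\rho)-V(\sigma)\bigr).
    \end{align*}
    The right-hand side of (\ref{eq:identity}) is non-negative, which proves the inequality.

    In the case of equality we get \(E_{j}K=\ell_{j}E_{j}\) for all \(j\), because \(\rho\) is invertible. So the range of each effect lies in an eigenspace of \(K^{*}\). If \(K\) is a multiple of the identity, then \(S\) is a multiple of \(R\). Otherwise \(K^{*}\) has at most two eigenspaces, each of dimension one. As the effects are pairwise non-proportional and have an invertible sum, there are then exactly two of them, both of rank one.
\end{proof}

\subsection{Convergence of the iterates}
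The function \(V\) is not defined on pure states, which is where the spurious fixed points lie. It also need not tend to zero along the iteration. The next lemma controls the iterates near the boundary. We write \(\Omega\) for the set of limit points of \((\rho_{k})\).

\begin{lemma}\label{lem:boundary}
    Let \(N=2\) and let \(\rho_{0}\) have full rank.
    \begin{enumerate}
        \item[(a)] \(\Omega\) is a compact subset of \(\Dp\), and \(f(\Omega)\subseteq\Omega\).
        \item[(b)] Every pure state in \(\Omega\) is a fixed point.
        \item[(c)] If \(\Omega\) contains a pure state \(\tau\) with \(\det R(\tau)<1\), then \(\rho_{k}\rightarrow\tau\) at a geometric rate.
    \end{enumerate}
\end{lemma}
\begin{proof}
    The positive definite matrix \(R^{1/2}\rho R^{1/2}\) has trace one, so its determinant is at most \(\frac14\). Lemma \ref{lem:monotone} therefore gives
    \begin{align}\label{eq:gbound}
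        g(\rho_{k})^{2}\leq V(\rho_{0})\det\rho_{k}\det R(\rho_{k})\leq\tfrac14V(\rho_{0}).
    \end{align}
    Suppose that a subsequence converges to \(\tau\) with \(p_{j}(\tau)=0\). Then \(\tau\) is pure and \(E_{j}\) is a multiple of \(I-\tau\), so this happens for only one index \(j\). Along the subsequence, the \(j\)-th summand of \(R(\rho_{k})\rho_{k}^{1/2}\) has norm \(y_{j}(\tr E_{j}/p_{j}(\rho_{k}))^{1/2}\rightarrow\infty\), while all other summands stay bounded. But \(\|R(\rho_{k})\rho_{k}^{1/2}\|^{2}=1+g(\rho_{k})^{2}\) is bounded by (\ref{eq:gbound}). Hence \(\Omega\subset\Dp\), and (a) follows because \(f\) is continuous on \(\Dp\).

    In particular the matrices \(R(\rho_{k})\) are bounded. With \(a_{k}:=\sqrt{\det\rho_{k}}\), the first inequality in (\ref{eq:gbound}) gives a constant \(C\) such that
    \begin{align}\label{eq:gdet}
        g(\rho_{k})\leq Ca_{k}\quad\text{for all }k.
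    \end{align}
    So \(g\) vanishes at every pure state in \(\Omega\), which is (b).

    For (c) we choose \(\theta<1\) and \(\eta>0\) such that \(\det R\leq\theta\) at all density matrices within distance \(\eta\) of \(\tau\). While \(\rho_{k}\) is in this ball, (\ref{eq:det}) and \(Z\geq1\) give \(a_{k+1}\leq\theta a_{k}\). By Lemma \ref{lem:basic}(a) and (\ref{eq:gdet}) we also have \(\|\rho_{k+1}-\rho_{k}\|\leq 2Ca_{k}\). Since \(\tau\) is a pure limit point, there is a \(k\) with
    \begin{align*}
        \|\rho_{k}-\tau\|+\frac{2Ca_{k}}{1-\theta}<\eta.
    \end{align*}
    By induction all later iterates stay in the ball and converge geometrically. Their limit is the limit point \(\tau\).
\end{proof}

If the measurement is not complete, there can be many solutions. To describe the one that is selected, we split \(\rho=\rho^{\parallel}+\rho^{\perp}\), where \(\rho^{\parallel}\) is the orthogonal projection onto \(\mathcal{V}:=\operatorname{span}(I,E_{1},\dots,E_{m})\). A hermitian \(2\times2\) matrix with trace one satisfies \(\det\rho=\frac12(1-\|\rho\|^{2})\), so
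\begin{align}\label{eq:split}
    \det\rho^{\parallel}=\det\rho+\tfrac12\|\rho^{\perp}\|^{2}.
\end{align}
All solutions have the same projection, which we call \(\rho^{\mathrm{me}}\). By (\ref{eq:split}) it is a density matrix, and hence a solution. It has the shortest Bloch vector, and therefore the largest von Neumann entropy, of all solutions.

\begin{theorem}\label{the:qubit}
    Let \(N=2\) and let \(\rho_{0}\) have full rank. If the effects are multiples of two orthogonal rank one projections, then \(\rho_{k+2}=\rho_{k}\) for all \(k\), and iteration (\ref{iter}) converges only if \(\rho_{0}\) is already a solution. For every other measurement and all data, the iteration converges to a solution of problem (\ref{prob}), namely
    \begin{align}\label{eq:limit}
        \lim_{k\rightarrow\infty}\rho_{k}=\rho^{\mathrm{me}}+\sqrt{\frac{\det\rho^{\mathrm{me}}}{\det\rho_{0}^{\parallel}}}\;\rho_{0}^{\perp}.
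    \end{align}
    For \(\rho_{0}=I/2\) this limit is the solution of maximal entropy.
\end{theorem}
\begin{proof}
    The first statement follows from Lemmas \ref{lem:two} and \ref{lem:basic}(c). We exclude this case and proceed in four steps.

    \emph{Step 1: Every point of \(\Omega\) with full rank is a solution.} If the measurement consists of two non-orthogonal effects of rank one, then there is no such point by Lemma \ref{lem:two}. Otherwise let \(\sigma\in\Omega\) have full rank and put \(\sigma_{n}=f^{n}(\sigma)\). All \(\sigma_{n}\) lie in \(\Omega\) and have full rank. The sequence \(V(\rho_{k})\) is non-increasing and \(V\) is continuous at states of full rank, so \(V(\sigma_{n})=\lim_{k}V(\rho_{k})\) for all \(n\). By the equality case of Lemma \ref{lem:monotone}, every \(R(\sigma_{n})\) is a multiple of \(S:=R(\sigma)\). This means
    \begin{align*}
        R(\sigma_{n})=\frac{S}{\tr(S\sigma_{n})},\qquad\sigma_{n}=\frac{S^{n}\sigma S^{n}}{\tr(S^{n}\sigma S^{n})}.
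    \end{align*}
    Suppose that \(S\) has eigenvalues \(s_{1}>s_{2}\). Then \(\sigma_{n}\) converges to the eigenprojection \(\tau\) for \(s_{1}\). It lies in \(\Omega\) and satisfies \(\det R(\tau)=s_{2}/s_{1}<1\). Lemma \ref{lem:boundary}(c) gives \(\Omega=\{\tau\}\), which contradicts \(\sigma\in\Omega\). So \(S\) is a multiple of the identity. From \(\tr(S\sigma)=1\) we get \(S=I\), and \(\sigma\) is a solution.

    \emph{Step 2: \(\Omega\) contains a solution.} Suppose that it does not. By Step 1 and Lemma \ref{lem:boundary}(b), it then consists of pure fixed points. At each of them \(Z=1\), one eigenvalue of \(R\) is one, and the other is larger than one by Lemma \ref{lem:basic}(c). So \(\det R/Z>1\) on the compact set \(\Omega\). Hence there is a \(\theta>1\) with \(\det R(\rho_{k})/Z(\rho_{k})\geq\theta\) for all large \(k\). By (\ref{eq:det}) this forces \(\det\rho_{k}\rightarrow\infty\), which is impossible.

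    \emph{Step 3: All points of \(\Omega\) are solutions.} We know that they are fixed points, so \(g(\rho_{k})\rightarrow0\) and \(\rho_{k+1}-\rho_{k}\rightarrow0\). The set of limit points of a bounded sequence with this property is connected. Therefore \(\F(\Omega)\) is an interval, and it contains \(\Fmin\). Each of its other values is attained at a pure fixed point \(vv^{*}\). There \(Rv=v\), so the derivative of \(\F\) in a direction \(wv^{*}+vw^{*}\) with \(w\perp v\) is \(-2\re(w^{*}Rv)=0\). These values are thus critical values of the smooth function obtained by restricting \(\F\) to the pure states in \(\Dp\), an open subset of the Bloch sphere. By Sard's theorem they form a null set. Hence \(\F(\Omega)=\{\Fmin\}\).

    \emph{Step 4: \(\Omega\) is a single point.} Every \(Q\in\mathcal{V}^{\perp}\) is traceless and orthogonal to the traceless part of \(R\). Orthogonal traceless hermitian \(2\times2\) matrices anticommute, so \(RQR=(\det R)Q\). It follows that \(f(\rho)^{\perp}=(\det R/Z)\rho^{\perp}\), and with (\ref{eq:det}) we get
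    \begin{align*}
        \rho_{k}^{\perp}=\sqrt{\det\rho_{k}/\det\rho_{0}}\;\rho_{0}^{\perp}.
    \end{align*}
    By Step 3, each \(\tau\in\Omega\) therefore has the form \(\rho^{\mathrm{me}}+s\rho_{0}^{\perp}\) with \(s=\sqrt{\det\tau/\det\rho_{0}}\). Applying (\ref{eq:split}) to \(\tau\) and to \(\rho_{0}\) gives
    \begin{align*}
        \det\rho^{\mathrm{me}}=s^{2}\left(\det\rho_{0}+\tfrac12\|\rho_{0}^{\perp}\|^{2}\right)=s^{2}\det\rho_{0}^{\parallel}.
    \end{align*}
    This determines \(s\) and proves (\ref{eq:limit}).
\end{proof}

\begin{corollary}\label{cor:six}
    Let \(N=2\) and let \(\rho_{0}\) have full rank.
    \begin{enumerate}
        \item[(a)] For six state tomography with at least one count in each basis, iteration (\ref{iter}) converges to the unique solution.
        \item[(b)] For every measurement and every constant \(\epsilon>0\), the diluted iteration of \cite{Rehacek:07}, in which \(R\) is replaced by \(I+\epsilon R\), converges to a solution.
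    \end{enumerate}
\end{corollary}
\begin{proof}
    In (a) the measurement is complete, so we are not in the exceptional case. For (b) we add the effect \(I\) with frequency \(1/(1+\epsilon)\) and multiply the other frequencies by \(\epsilon/(1+\epsilon)\). The new problem has the same solutions and is not exceptional, and its matrix \(R\) is \((I+\epsilon R)/(1+\epsilon)\).
\end{proof}

The spurious fixed points in \cite[Section 2]{Oberender:25} show that the rank condition on \(\rho_{0}\) cannot be dropped.

\section{Attractors in arbitrary dimension}\label{sec:general}
\subsection{Fixed points and two-cycles}
The formulas (\ref{eq:moments}) are special to \(N=2\), but Lemma \ref{lem:identity} still controls cycles of length two. We first treat its equality case for complete measurements.

\begin{lemma}\label{lem:rigid}
    Let the measurement be complete, \(\rho\in\D\) and \(H\in\Herm(N)\). If there are real numbers \(c_{j}\) with \(E_{j}(H-c_{j}I)\rho=0\) for all \(j\), then \(\ran\rho\) lies in an eigenspace of \(H\).
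\end{lemma}
\begin{proof}
    For \(v\in\ran\rho\) the number \(v^{*}E_{j}Hv=c_{j}v^{*}E_{j}v\) is real. So the hermitian matrix \(i(Hvv^{*}-vv^{*}H)\) is orthogonal to every \(E_{j}\). It is also traceless, and therefore zero. Thus every non-zero vector in \(\ran\rho\) is an eigenvector of \(H\), which is only possible if they share one eigenvalue.
\end{proof}

We also need a standard cone argument for products of matrices.

\begin{lemma}\label{lem:growth}
    Let \(A_{k}\) be invertible matrices converging to a matrix \(A\) that is similar to a positive definite one. If the products \(A_{k}\cdots A_{0}\) are bounded, then all eigenvalues of \(A\) are at most one.
\end{lemma}
\begin{proof}
    We may assume that \(A\) is positive definite. Suppose that its largest eigenvalue is \(\lambda>1\), with eigenprojection \(P\), and let \(\mu\in[0,\lambda)\) bound the other eigenvalues. If \(\|A_{k}-A\|\leq\eta\) and \(\|(I-P)x\|\leq\|Px\|\), then
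    \begin{align*}
        \|PA_{k}x\|\geq(\lambda-2\eta)\|Px\|,\qquad\|(I-P)A_{k}x\|\leq(\mu+2\eta)\|Px\|.
    \end{align*}
    So from some index \(k_{0}\) on, this cone of vectors is preserved and \(\|Px\|\) grows geometrically on it. As \(A_{k_{0}-1}\cdots A_{0}\) is invertible, the products are unbounded.
\end{proof}

\begin{theorem}\label{the:twocycle}
    Let the measurement be complete and let \(\rho_{0}\) have full rank. If \(\rho_{2k}\rightarrow\rho\) and \(\rho_{2k+1}\rightarrow\sigma\) with \(\rho,\sigma\in\Dp\) of any rank, then \(\rho=\sigma=\rho^{\dagger}\).
\end{theorem}
\begin{proof}
    By continuity \(\sigma=f(\rho)\) and \(\rho=f(\sigma)\). After shifting the index by one if necessary, we may assume \(Z:=Z(\rho)\geq Z(\sigma)\). We use the notation of Lemma \ref{lem:identity}. The matrices
    \begin{align*}
        A_{k}=\frac{R(\rho_{2k+1})R(\rho_{2k})}{\sqrt{Z(\rho_{2k+1})Z(\rho_{2k})}}
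    \end{align*}
    satisfy \(\rho_{2k+2}=A_{k}\rho_{2k}A_{k}^{*}\). Their products are bounded, because \(\rho_{0}\) is positive definite and all iterates have trace one. Since \(SR\) is similar to \(S^{1/2}RS^{1/2}\), Lemma \ref{lem:growth} gives \(S^{1/2}RS^{1/2}\preceq\sqrt{Z\,Z(\sigma)}\,I\), and so
    \begin{align}\label{eq:order}
        R\preceq ZS^{-1}.
    \end{align}
    The left-hand side of (\ref{eq:identity}) equals \(\tr((R-ZS^{-1})\sigma)\), which is at most zero by (\ref{eq:order}). Hence both sides of (\ref{eq:identity}) vanish. For the left-hand side this means \((ZS^{-1}-R)\sigma=0\), which is the same as \(K\rho=R^{2}\rho/Z\). For the right-hand side it then means
    \begin{align*}
        E_{j}(R^{2}/Z-\ell_{j}I)\rho=0\quad\text{for all }j.
    \end{align*}
    By Lemma \ref{lem:rigid}, \(\ran\rho\) lies in an eigenspace of \(R^{2}\), and so in one of \(R\). From \(\tr(R\rho)=1\) we get \(R\rho=\rho\). Thus \(\sigma=\rho\), \(S=R\) and \(Z=1\). Now (\ref{eq:order}) reads \(R\preceq R^{-1}\), so \(R\preceq I\) and \(\rho\) is the solution.
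\end{proof}

In particular, a complete measurement admits no two-cycle of full rank states.

\subsection{Behavior near the solution}
As observed in \cite{Shang:17,Oberender:25}, iteration (\ref{iter}) can be carried out on a factor \(X\in\C^{N\times r}\) of \(\rho=XX^{*}\), in the form
\begin{align}\label{iter:factor}
    X_{k+1}=\frac{R(X_{k}X_{k}^{*})X_{k}}{\|R(X_{k}X_{k}^{*})X_{k}\|}.
\end{align}
We extend \(\F\) and \(R\) to matrices of any trace by the same formulas. The derivative of \(X\mapsto R(XX^{*})X\) is the symmetric real-linear map
\begin{align*}
    J_{X}G=RG-2\sum_{j}\frac{y_{j}}{p_{j}}c_{j}(G)E_{j}X,\qquad c_{j}(G):=\frac{\langle E_{j}X,G\rangle}{p_{j}}.
\end{align*}
Its quadratic form is
\begin{align}\label{eq:form}
    \langle G,J_{X}G\rangle=\langle G,RG\rangle-2\sum_{j}y_{j}c_{j}(G)^{2}.
\end{align}
For \(\|X\|=1\) and \(\langle X,G\rangle=0\), expanding the logarithms gives
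\begin{align}\label{eq:taylor}
    \F(XX^{*})-\F\left(\frac{(X+G)(X+G)^{*}}{1+\|G\|^{2}}\right)=2\langle RX,G\rangle+\langle G,J_{X}G\rangle-\|G\|^{2}+O(\|G\|^{3})
\end{align}
as \(G\rightarrow0\), uniformly for \(XX^{*}\) in a compact subset of \(\Dp\).

For commuting matrices, (\ref{iter}) is to first order the expectation maximization algorithm with its step doubled. Classical local results for mixture proportions cover step factors strictly below two \cite{Peters:78}. The next theorem shows that completeness makes the factor two admissible, whatever the rank of the solution.

\begin{theorem}\label{the:local}
    Let the measurement be complete. There are \(\delta,\kappa>0\), depending on the measurement and the data, such that every \(\rho\) with \(\F(\rho)<\Fmin+\delta\) satisfies
    \begin{align}\label{eq:descent}
        \F(f(\rho))\leq\F(\rho)-\kappa g(\rho)^{2},
    \end{align}
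    and the iteration started at \(\rho\) converges to \(\rho^{\dagger}\).
\end{theorem}
\begin{proof}
    We use (\ref{eq:taylor}) with \(X=\rho^{1/2}\) and \(G=(R-I)X\). Then \(\langle X,G\rangle=0\) and \(\langle RX,G\rangle=\|G\|^{2}=g^{2}\). So \(\F(\rho)-\F(f(\rho))=q_{X}(G)+O(g^{3})\), where
    \begin{align*}
        q_{X}(G):=\|G\|^{2}+\langle G,J_{X}G\rangle=\langle G,(I-R)G\rangle+2\sum_{j}\frac{y_{j}}{p_{j}}\left\|E_{j}^{1/2}(G-c_{j}(G)X)\right\|^{2}.
    \end{align*}
    At \(\rho=\rho^{\dagger}\) both terms are non-negative for every \(G\). If they vanish, then \(RG=G\) and \(E_{j}G=c_{j}E_{j}X\) for all \(j\). It follows that \(G=HX\) with the hermitian matrix \(H=\sum_{j}y_{j}c_{j}E_{j}/p_{j}\), and that \(E_{j}(H-c_{j}I)X=0\). By Lemma \ref{lem:rigid}, \(G\) is a real multiple of \(X\). Hence \(q_{X}\) is positive definite on \(X^{\perp}\) at the solution. By continuity and \(g(\rho^{\dagger})=0\), inequality (\ref{eq:descent}) holds in a neighborhood of \(\rho^{\dagger}\).

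    The gradient inequality of {\L}ojasiewicz \cite{Lojasiewicz:65} states that a function \(\Psi\) which is real analytic near \(x_{0}\) satisfies \(|\Psi(x)-\Psi(x_{0})|^{\theta}\leq C\|\nabla\Psi(x)\|\) near \(x_{0}\), for some \(\theta\in(0,1)\) and \(C>0\). We apply it at \((\rho^{\dagger})^{1/2}\) to \(\Psi(X)=\F(XX^{*})+\|X\|^{2}\), whose gradient is \(2(I-R)X\). This gives \((\F(\rho)-\Fmin)^{\theta}\leq2Cg(\rho)\) near \(\rho^{\dagger}\).

    As the solution is unique, the set \(\{\F<\Fmin+\delta\}\) lies in both neighborhoods for small \(\delta\). By (\ref{eq:descent}) the iterates stay in this set and \(\sum_{k}g(\rho_{k})^{2}<\infty\). So \(\F(\rho_{k})\rightarrow\Fmin\), and \(\rho_{k}\rightarrow\rho^{\dagger}\).
\end{proof}

\begin{corollary}\label{cor:rate}
    Let \(N=2\), let the measurement be complete and let \(\rho_{0}\) have full rank. Then only finitely many steps of (\ref{iter}) lower the likelihood. If \(\rho^{\dagger}\) has full rank or \(R(\rho^{\dagger})\neq I\), the iterates converge at a geometric rate.
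\end{corollary}
\begin{proof}
    The first claim follows from Theorems \ref{the:qubit} and \ref{the:local}. If \(R(\rho^{\dagger})\neq I\), then \(\rho^{\dagger}\) is pure with \(\det R(\rho^{\dagger})<1\), and Lemma \ref{lem:boundary}(c) applies. Now let \(\rho^{\dagger}\) have full rank. By completeness the Hessian of \(\F\) is positive definite on traceless matrices. Together with convexity this gives \(\mu,C>0\) such that
    \begin{align*}
        \mu\|\rho-\rho^{\dagger}\|^{2}\leq\F(\rho)-\Fmin\leq\|I-R(\rho)\|\,\|\rho-\rho^{\dagger}\|\leq Cg(\rho)\|\rho-\rho^{\dagger}\|
    \end{align*}
    near \(\rho^{\dagger}\). So \(\F(\rho)-\Fmin\leq C^{2}g(\rho)^{2}/\mu\), and (\ref{eq:descent}) gives the geometric rate.
\end{proof}

\subsection{Spurious fixed points under a rank constraint}
Running (\ref{iter:factor}) with \(r<N\) columns saves memory and imposes a rank constraint \cite{Oberender:25,Qin:26}. The solution is out of reach if its rank exceeds \(r\) \cite[Corollary 3.6]{Oberender:25}, while in the experiments of that paper it was found whenever \(r\) was at least this rank. The error of a computed low rank state can be bounded afterwards \cite{Glancy:12,Aditi:25}. We give a bound that is known in advance and depends only on \(r\).

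At a fixed point we have \(J_{X}X=-X\), and the derivative of (\ref{iter:factor}) on the unit sphere is the restriction of \(J_{X}\) to \(X^{\perp}\). We call \(X\) \emph{linearly stable} if all eigenvalues of this restriction lie in \([-1,1]\). The proof of the bound averages the second derivative over the columns. This idea is used for synchronization and MaxCut problems in \cite{Mei:17} and for phase retrieval in \cite{McRae:25}. The existence of low rank matrices with nearly optimal \(\F\) is known from \cite{Barvinok:14}.

\begin{theorem}\label{the:rank}
    \leavevmode
    \begin{enumerate}
        \item[(a)] Let \(r\geq2\). For every dimension, measurement and data, each linearly stable fixed point \(X\in\C^{N\times r}\) of (\ref{iter:factor}) satisfies
        \begin{align*}
            \F(XX^{*})-\Fmin\leq\ln\frac{r}{r-1}.
        \end{align*}
        The same bound holds for each local minimizer of \(\F\) on the states in \(\Dp\) of rank at most \(r\).
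        \item[(b)] Let \(r\geq1\) and \(\lambda>1\) with \(\lambda(r-1)<r\). There is a complete measurement on \(\C^{r+1}\), with exact data from a pure state, for which (\ref{iter:factor}) has a linearly stable fixed point \(X\) of rank \(r\) with \(\F(XX^{*})-\Fmin=\ln\lambda\). The state \(XX^{*}\) attracts all nearby states of rank \(r\).
    \end{enumerate}
\end{theorem}
\begin{proof}
    (a) In both cases \(RX=X\) and \(\langle G,J_{X}G\rangle\leq\|G\|^{2}\) on \(X^{\perp}\). For a local minimizer this follows from (\ref{eq:taylor}). Let \(v\) be a unit eigenvector for the largest eigenvalue \(\lambda\) of \(R\). By Lemma \ref{lem:basic}(c) it suffices to show \(\lambda\leq r/(r-1)\). We may assume \(\lambda>1\), and then \(X^{*}v=0\). Consider the \(2r\) matrices \(G\) that have \(v\) or \(iv\) in one column and zeros elsewhere. They are unit vectors in \(X^{\perp}\), and by the Cauchy-Schwarz inequality
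    \begin{align*}
        \sum_{G}c_{j}(G)^{2}=\frac{\|X^{*}E_{j}v\|^{2}}{p_{j}^{2}}\leq\frac{v^{*}E_{j}v}{p_{j}}.
    \end{align*}
    Summing (\ref{eq:form}) over these matrices gives
    \begin{align*}
        2r\geq\sum_{G}\langle G,J_{X}G\rangle\geq2r\lambda-2v^{*}Rv=2(r-1)\lambda.
    \end{align*}

    (b) Let \(u_{1},\dots,u_{n}\) list the vectors of finitely many orthonormal bases of \(\C^{r}\), chosen such that the matrices \(u_{a}u_{a}^{*}\) span \(\Herm(r)\). Then \(\frac{r}{n}\sum_{a}u_{a}u_{a}^{*}=I_{r}\). For \(\omega\in\{\pm1,\pm i\}\) we put
    \begin{align*}
        e_{a,\omega}=\begin{pmatrix}\sqrt{r}\,u_{a}\\\sqrt{\lambda}\,\omega\end{pmatrix},\qquad E_{a,\omega}=\frac{e_{a,\omega}e_{a,\omega}^{*}}{4n\lambda},\qquad y_{a,\omega}=\frac{1}{4n}.
    \end{align*}
    Together with the unobserved effect \((1-\lambda^{-1})I_{r}\oplus0\), these effects sum to \(I\). The frequencies are the exact probabilities of the pure state \(\rho^{\dagger}=0\oplus1\), which is a solution because \(R(\rho^{\dagger})=\lambda^{-1}I_{r}\oplus1\).

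    Summing the effects over \(\omega\) with weights \(\re\omega\) or \(\im\omega\) gives matrices that span the off-diagonal blocks. Summing with equal weights gives matrices that span \(\{H\oplus\lambda\tr(H)/r:H\in\Herm(r)\}\). This space does not contain \(I\), so the measurement is complete.

    Let \(X\) have the upper block \(I_{r}/\sqrt{r}\) and a zero last row. Then \(p_{a,\omega}(XX^{*})=1/(4n\lambda)\) and \(R=I_{r}\oplus\lambda\). So \(X\) is a fixed point and \(\F(XX^{*})-\Fmin=\ln\lambda\). For \(G\) with upper block \(D\) and last row \(w^{*}\) we have
    \begin{align*}
        c_{a,\omega}(G)=\re\left(\sqrt{r}\,u_{a}^{*}Du_{a}+\sqrt{\lambda}\,\overline{\omega}\,w^{*}u_{a}\right),
    \end{align*}
    and (\ref{eq:form}) becomes
    \begin{align*}
        \langle G,J_{X}G\rangle=\|D\|^{2}-\frac{2r}{n}\sum_{a}(\re u_{a}^{*}Du_{a})^{2}+\lambda\frac{r-1}{r}\|w\|^{2}.
    \end{align*}
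    Hence \(X^{\perp}\) splits into three invariant subspaces. On skew-hermitian \(D\) the map \(J_{X}\) is the identity. On the last row it is multiplication by \(\lambda(r-1)/r\in[0,1)\). On traceless hermitian \(D\) its eigenvalues lie in \((-1,1)\), because for such \(D\neq0\)
    \begin{align*}
        0<\frac{r}{n}\sum_{a}(u_{a}^{*}Du_{a})^{2}<\frac{r}{n}\sum_{a}\|Du_{a}\|^{2}=\|D\|^{2}.
    \end{align*}
    Both inequalities are strict since \(D\) can neither be orthogonal to all \(u_{a}u_{a}^{*}\) nor commute with all of them. So \(X\) is linearly stable.

    Near \(X\), the map \(X\mapsto XX^{*}\) is a submersion from the unit sphere to the manifold of states of rank \(r\), and the kernel of its derivative at \(X\) is the first of the three subspaces. The derivative of \(f\) on this manifold therefore has spectral radius less than one at \(XX^{*}\), and this fixed point is attracting.
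\end{proof}

Part (b) shows that the constant in (a) cannot be improved and that there is no such bound for one column. It also shows that no fixed number of columns rules out attracting spurious fixed points for all measurements, even when the solution is pure.

\section{Conclusions}\label{sec:conclusions}
For a qubit, the undiluted iteration converges to a maximum likelihood state from every full rank starting point, unless the observed outcomes are the two outcomes of a single basis. Outside this case dilution is not needed for convergence, although single steps can lower the likelihood by any amount. The reason is that the hyperbolic step length never increases.

For complete measurements in higher dimensions, spurious fixed points and two-cycles do not attract full rank starting points, and the solution is locally attracting. These results do not exclude longer cycles or more complicated limit sets for \(N\geq3\). Under a rank constraint \(r\geq2\), attracting spurious fixed points do exist, but a linearly stable one loses at most \(\ln\frac{r}{r-1}\) in log-likelihood per sample.

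\begin{thebibliography}{99}

\bibitem{Aditi:25}
K.~Aditi and S.~Becker.
Rigorous maximum-likelihood estimation for quantum states.
\emph{Phys. Rev. A}, 112:052436, 2025.

\bibitem{Barvinok:14}
A.~Barvinok.
Convexity of the image of a quadratic map via the relative entropy distance.
\emph{Beitr. Algebra Geom.}, 55:577--593, 2014.

\bibitem{Glancy:12}
S.~Glancy, E.~Knill, and M.~Girard.
Gradient-based stopping rules for maximum-likelihood quantum-state tomography.
\emph{New J. Phys.}, 14:095017, 2012.

\bibitem{Goncalves:14}
D.~S. Gon\c{c}alves, M.~A. Gomes-Ruggiero, and C.~Lavor.
Global convergence of diluted iterations in maximum-likelihood quantum tomography.
\emph{Quantum Inf. Comput.}, 14:966--980, 2014.

\bibitem{Hradil:04}
Z.~Hradil, J.~\v{R}eh\'a\v{c}ek, J.~Fiur\'a\v{s}ek, and M.~Je\v{z}ek.
Maximum-likelihood methods in quantum mechanics.
In \emph{Quantum State Estimation}, pages 59--112. Springer, 2004.

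\bibitem{Lin:21}
C.-M. Lin, H.-C. Cheng, and Y.-H. Li.
Maximum-likelihood quantum state tomography by Cover's method with non-asymptotic analysis.
arXiv:2110.00747, 2021.

\bibitem{Lojasiewicz:65}
S.~{\L}ojasiewicz.
\emph{Ensembles semi-analytiques}.
Lecture notes, IH\'ES, 1965.

\bibitem{Lvovsky:04}
A.~I. Lvovsky.
Iterative maximum-likelihood reconstruction in quantum homodyne tomography.
\emph{J. Opt. B}, 6:S556, 2004.

\bibitem{McRae:25}
A.~D. McRae.
Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization.
arXiv:2505.02636, 2025.

\bibitem{Mei:17}
S.~Mei, T.~Misiakiewicz, A.~Montanari, and R.~I. Oliveira.
Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality.
In \emph{Conference on Learning Theory}, 2017.

\bibitem{Murk:26}
S.~Murk, I.~Tan, F.~M\"uller, and D.~\v{S}afr\'anek.
Connecting quantum tomography and quantum retrodiction.
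arXiv:2606.23777, 2026.

\bibitem{Oberender:25}
F.~Oberender.
On spurious fixed points in iterative maximum likelihood reconstruction for quantum tomography.
arXiv:2508.14549, 2025.

\bibitem{Peters:78}
B.~C. Peters and H.~F. Walker.
The numerical evaluation of the maximum-likelihood estimate of a subset of mixture proportions.
\emph{SIAM J. Appl. Math.}, 35:447--452, 1978.

\bibitem{Qin:26}
Z.~Qin, J.~M. Lukens, B.~T. Kirby, and Z.~Zhu.
Structured factorization approaches for quantum state tomography.
arXiv:2607.01608, 2026.

\bibitem{Rehacek:07}
J.~\v{R}eh\'a\v{c}ek, Z.~Hradil, E.~Knill, and A.~I. Lvovsky.
Diluted maximum-likelihood algorithm for quantum tomography.
\emph{Phys. Rev. A}, 75:042108, 2007.

\bibitem{Shang:17}
J.~Shang, Z.~Zhang, and H.~K. Ng.
Superfast maximum-likelihood reconstruction for quantum tomography.
\emph{Phys. Rev. A}, 95:062336, 2017.

\end{thebibliography}

\end{document}
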